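# Arctic Auctions, Production Costs, and the Limits of Rational Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vazirani showed that the Arctic Auction with stepwise increasing marginal costs is captured by a rational convex program (RCP), and asked whether such programs go much further. We study this question for a seller who has a fixed convex cost function, not necessarily separable, and an arbitrary initial stock of each good.

If the seller's profit function is piecewise analytic, the program is an RCP exactly when that function is, up to a constant, a finite signed sum of rational *bids* and *offers*. Such a seller satisfies gross substitutability, and $L$-bit instances have optimal solutions with $O(L)$ bits per entry. For every other piecewise analytic profit function, either some instance has no rational optimal solution or infinitely many instances need $2^{\Omega(L)}$ bits.

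Analyticity cannot be weakened to smoothness. We construct $C^\infty$ costs that yield RCPs and are dense among the continuous nondecreasing convex costs on a cube. Some of them violate gross substitutability. The same construction shows that the exponential lower bound is tight.

## 1 Introduction

This paper asks which cost functions can be given to the seller in Klemperer's *Arctic Auction* [Kle18] without losing rational equilibria. Vazirani [Vaz25] proved that the auction is captured by a *rational convex program* (RCP) when supplies are fixed, when marginal costs are constant, and when they increase in steps. In these models, rational input always admits a rational optimal solution with polynomially many bits. He asked whether RCPs and combinatorial algorithms go much further, and expressed the belief that they do.

Individual failures are easy to find. If producing $y$ units of a single good costs $y^2/2$, and one eager buyer has 2 units of money, then price and quantity are both $\sqrt2$. Our goal is the exact boundary. We fix a convex cost function $c$ on $m$ goods, and let the bids and the seller's initial stock vary. We then study $\Lambda_c(L)$, the number of bits per entry needed to write down an optimal solution of an $L$-bit instance.

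### 1.1 Bids and Offers

A seller is described by her *profit function* $\pi(p)=\sup_y\,(p\cdot y-c(y))$. We allow negative outputs, so she may also buy goods. Regard money as good $0$, with price $p_0=1$. Two profit functions are basic.

A *bid* spends a budget $a$ on whichever good gives the most utility per unit of money. Up to a constant, its profit function is $a\log\max_j (u_j/p_j)$. This is an Arctic bid if $u_0=1$, and a linear Fisher buyer if $u_0=0$.

An *offer* has $b$ units of capacity. Each unit can be turned into $v_j$ units of any one good $j$, or left idle to save $v_0$ in cost. Up to a constant, its profit function is $b\max_j v_jp_j$. Each step of a stepwise marginal cost curve is an offer involving one good and money.

We call $c$ a *bid–offer cost* if $\pi$ is a constant plus a finite sum of bids and offers with rational data. The weights $a$ and $b$ may be negative, as long as the sum is convex.

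### 1.2 Relationship between Rationality and Gross Substitutability

The algorithms of [DPSV08, Vaz25] rest on weak gross substitutability, while the existence of an RCP is taken as evidence that such algorithms exist. The first property is economic and the second is arithmetic. We show that for piecewise analytic profit functions the second implies the first, and that for piecewise smooth ones it does not.

1. Every bid–offer cost has $\Lambda_c(L)=O(L)$ and satisfies gross substitutability (Theorem 1).

2. Suppose $c$ is not a bid–offer cost. If $\pi$ is piecewise smooth, then $\Lambda_c(L)\ne O(L)$. If $\pi$ is piecewise analytic, then $\Lambda_c(L)\ge 2^{\Omega(L)}$ for infinitely many $L$, where the value $\infty$ is allowed. Both bounds need only $m$ buyers (Theorem 2).

3. In the separable model of [Vaz25] there is no initial stock. Suppose there are at least two goods, each with finite capacity and a nondecreasing, convex, piecewise polynomial cost. Then rational stepwise marginal costs are the only ones giving an RCP (Theorem 3).

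4. Both lower bounds are tight. For any unbounded nondecreasing function $\omega\ge1$, smooth costs with $\Lambda_c(L)=O(L\,\omega(L))$ are dense among continuous nondecreasing convex costs on $[0,1]^m$. So are analytic costs with $\Lambda_c(L)\le2^{O(L)}$. Both families contain costs that violate gross substitutability (Theorem 4 and Corollary 1).

For the lower bounds, we use bids to steer the equilibrium along curves of our choice. An argument from transcendence theory shows that these curves and their inverses are rational functions. This determines $\pi$ on each piece, and then the boundaries between pieces. For the examples, we repeatedly perturb the cost function so that all instances up to a given length acquire rational solutions at once.

## 2 Related Works

The notion of an RCP is due to Vazirani [Vaz12]. Our program extends that of Chen, Ye and Zhang [CYZ07], as do the programs in [Vaz25]. Garg, Taherijam and Vazirani [GTV26] gave a strongly polynomial algorithm for the Arctic Auction without costs. For separable stepwise marginal costs, Garg, Lock and Vazirani [GLV26] gave a polyhedral proof of rationality and a polynomial time algorithm. Baldwin, Klemperer and Lock [BKL26] gave a strongly polynomial algorithm for the same costs.

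Rationality is also known for a price discrimination market [GV11], for markets with earning or utility limits [CDG+17], and for Leontief-free utilities [GMV18]. The closest sufficient condition to ours is that of Ramseyer, Goyal, Goel and Mazières [RGGM22]. They obtain rational equilibria in exchanges with two-asset market makers whose revenue is piecewise linear in the prices, and they give an irrational example outside this class. Jain and Vazirani [JV10] give rational and irrational Eisenberg–Gale markets. Theorem 1 uses the usual polyhedral method. Our main contributions are its converse and the examples that limit the converse.

Negative bids come from Baldwin, Klemperer and Lock [BKL24], who show that positive and negative product-mix bids represent all concave substitutes valuations. Lemma 4 is an analogue for bids and offers. Theorem 2 resembles the maximal domain theorem of Gul and Stacchetti [GS99], with rationality of equilibria in place of existence.

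Lemma 5 uses the classical auxiliary polynomial method, and we claim no novelty for it; see [BP89, Sur06, Mar26] for closely related statements. Constructions of transcendental functions with rational values go back to Stäckel; see Lombardo [Lom16] for versions with bounds on heights. In Section 7, the graph of a gradient must instead meet a whole family of polyhedra in rational points. The rounding step there is in the spirit of Frank and Tardos [FT87].

## 3 Preliminaries for Arctic Auctions with Costs

Let $G=\{1,\dots,m\}$ be the set of goods. Prices lie in the open orthant $\mathbb R^m_{++}$, and $p_0=1$. We write $p\circ y$ for the coordinatewise product and $\mathbf 1_S$ for the indicator vector of $S$.

**Definition 1.** A *cost function* is a closed proper convex function $c:\mathbb R^m\to\mathbb R\cup\{\infty\}$ whose profit function $\pi$ is finite on $\mathbb R^m_{++}$. An output $y$ maximizes profit at $p$ iff $y\in\partial\pi(p)$.

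**Definition 2.** An *instance* consists of a finite set $B$ of buyers with money $m_i>0$ and utilities $u_{ij}\ge0$, and a *stock* $\sigma_j\ge0$ of each good. All these numbers are rational. We assume that each good has positive utility for some buyer, and that $\sigma+y^0>0$ for some $y^0$ of finite cost.

Let $x_{ij}$ be the amount of good $j$ given to $i$, let $s_i=x_{i0}$ be the money returned to her, and let $w_i=\sum_{j\in G}u_{ij}x_{ij}$. The convex program of the instance is

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i\in B}m_i\log(w_i+s_i)-\sum_{i\in B}s_i-c(y)\\
\text{subject to}\quad&\sum_{i\in B}x_{ij}=\sigma_j+y_j\quad\forall j\in G,\qquad x,s\ge0.
\end{aligned}\tag{1}
$$

The fixed supply model of [Vaz25] has $y=0$, and its models with costs have $\sigma=0$.

Put $u_{i0}=1$ and $\alpha_i(p)=\max_{0\le j\le m}u_{ij}/p_j$. Let $M_i(p)$ be the set of maximizers. An *equilibrium* consists of prices $p$ and a feasible $(x,s,y)$ such that $y\in\partial\pi(p)$ and each buyer $i$ spends exactly $m_i$, all of it on $M_i(p)$.

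**Lemma 1.** *Every instance has an equilibrium. If $p$ is an equilibrium price vector, the optimal solutions of (1) are exactly the triples that form an equilibrium with $p$. In particular, they satisfy $w_i+s_i=m_i\alpha_i(p)$ and $y\in\partial\pi(p)$.*

*Proof.* For a feasible solution and any $p$, put $t_i=\sum_{j=0}^mp_jx_{ij}$. The objective equals
$$\sum_i\big(m_i\log(w_i+s_i)-t_i\big)+p\cdot\sigma+p\cdot y-c(y).$$
We have $w_i+s_i\le\alpha_i(p)t_i$, and $m_i\log t-t$ is maximized only at $t=m_i$. So the objective is at most
$$\Phi(p)=\sum_i\big(m_i\log(m_i\alpha_i(p))-m_i\big)+p\cdot\sigma+\pi(p),$$
with equality iff $(p,x,s,y)$ is an equilibrium.

It remains to prove existence. The function $\Phi$ is convex. It tends to infinity when some price tends to $0$ or $\infty$, by the two assumptions in Definition 2 and the bounds $\alpha_i\ge1$ and $\pi(p)\ge p\cdot y^0-c(y^0)$. Hence it has a minimizer $p$. The subgradients of $m_i\log\alpha_i$ are the negatives of the bundles obtained by spending $m_i$ on $M_i(p)$. Thus $0\in\partial\Phi(p)$ gives an equilibrium. ∎

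**Definition 3.** The *size* $\langle t\rangle$ of a rational $t$ is the number of bits in the larger, in absolute value, of its numerator and denominator. The size of a vector is the largest size of an entry. The *length* of an instance is that of its binary encoding.

Let $\Lambda_c(L)$ be the least $K$ such that every instance of length at most $L$ has a rational optimal solution of size at most $K$. If there is no such $K$, put $\Lambda_c(L)=\infty$. Following [Vaz12], we call (1) an *RCP* if $\Lambda_c$ is bounded by a polynomial.

**Note 1.** The function $c$ is fixed, and constants in $O(\cdot)$ may depend on $c$ and $m$. We use two standard facts about linear systems in fixed dimension with coefficients of size at most $K$ [Sch86]. A feasible system of weak and strict inequalities has a solution of size $O(K)$. A coordinate projection of a polyhedron can be described with coefficients of size $O(K)$.

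**Lemma 2.** *Let $M_i\subseteq\{0,\dots,m\}$ be nonempty sets and let $d\in\mathbb R^m$. Each buyer $i$ can divide $m_i$ among $M_i$ so that each $j\in G$ receives $d_j$ in total iff*
$$\sum_{i:\,M_i\subseteq S}m_i\ \le\ \sum_{j\in S}d_j\ \le\sum_{i:\,M_i\cap S\ne\emptyset}m_i\qquad\forall S\subseteq G.\tag{2}$$
*If $d$ has size $K$ and the instance has length $L$, the payments can be chosen of size $O(K+L)$.*

*Proof.* Put $d_0=\sum_im_i-\sum_{j\in G}d_j$. Then (2) is Hall's condition for the resulting transportation problem. A basic solution is supported on a forest, so each payment is a signed sum of distinct $m_i$'s and $d_j$'s. ∎

**Definition 4.** The function $\pi$ is *piecewise smooth* if it is $C^\infty$ on each of finitely many connected open sets, called *pieces*, whose union is dense in $\mathbb R^m_{++}$. It is *piecewise analytic* if it is real analytic on each piece.

Nothing is assumed about the boundaries of the pieces. If $c$ is given by a finite formula using arithmetic, $\exp$, $\log$ and inequalities, then $\pi$ is piecewise analytic. Indeed, $\pi$ is then definable in the real exponential field, which has analytic cell decomposition [DM94].

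## 4 A Rational Convex Program for Bid–Offer Costs

**Definition 5.** A cost function is a *bid–offer cost* if on $\mathbb R^m_{++}$
$$\pi(p)=\gamma+\sum_k a_k\log\max_{0\le j\le m}\frac{u_{kj}}{p_j}+\sum_k b_k\max_{0\le j\le m}v_{kj}p_j.\tag{3}$$
Here the sums are finite, $\gamma\in\mathbb R$, $a_k,b_k\in\mathbb Q$, and the $u_k,v_k$ are nonzero nonnegative rational vectors.

**Definition 6.** A *wall* is a set $\{p\in\mathbb R^m_{++}:p_j=rp_k\}$, where $j\ne k$ belong to $\{0,\dots,m\}$ and $r>0$ is rational. A finite set of walls cuts the orthant into open convex *cells*. An *elementary* function has the form
$$\gamma+\sum_{j\in G}(b_jp_j-a_j\log p_j),\qquad a_j,b_j\in\mathbb Q,\quad\gamma\in\mathbb R.$$
A continuous function is *cellular* if, for some finite set of walls, it is elementary on each cell.

We write $D_j=p_j\,\partial/\partial p_j$. Thus $D_j\pi$ is the seller's revenue from producing good $j$. For an elementary function it equals $b_jp_j-a_j$.

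**Lemma 3.** *If an elementary function $h$ vanishes on a nonempty relatively open part of the wall $p_j=rp_k$, then it vanishes on the whole wall and depends only on $p_j$ and $p_k$. A nonzero elementary function vanishes on only finitely many walls.*

*Proof.* We may assume $j\ne0$. For the first claim, substitute $p_j=rp_k$ and use the linear independence of the functions $1$, $p_l$ and $\log p_l$ for $l\in G$.

Now let $h\ne0$. If $k=0$, then $r$ is one of the at most two zeros of $\gamma+b_jp_j-a_j\log p_j$. If $k\ne0$, then $b_k=-rb_j$, $a_k=-a_j$ and $\gamma=a_j\log r$. These equations determine $r$. ∎

**Lemma 4.** *A function is cellular iff it has the form (3).*

*Proof.* Each term of (3) is cellular, hence so is the sum. For the converse we use induction on $m$, the case $m=0$ being trivial.

Let $F$ be cellular. On each cell, $D_mF=bp_m-a$. By Lemma 3, the pair $(a,b)$ does not change across a wall that does not involve $p_m$. The walls that do involve $p_m$ cut the orthant into convex regions, which are boxes in the coordinates $(p_m/p_k)_{0\le k<m}$. So $(a,b)$ is constant on each box.

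For nonnegative rational vectors $v$ and $u$, let $\chi_v$ and $\chi'_u$ be the indicators of
$$\{p_m>v_kp_k\ \ \forall k<m\}\qquad\text{and}\qquad\{1/p_m>u_k/p_k\ \ \forall k<m\}.$$
Off the walls, inclusion–exclusion writes the indicator of a box as an integer combination of the $\chi_v$, and also as one of the $\chi'_u$. Moreover, off finitely many walls,
$$D_m\max\Big(p_m,\max_{k<m}v_kp_k\Big)=p_m\chi_v,\qquad D_m\log\max\Big(\frac1{p_m},\max_{k<m}\frac{u_k}{p_k}\Big)=-\chi'_u.$$

We can therefore subtract a function of the form (3) from $F$ to get a cellular $F'$ with $D_mF'=0$ off its walls. By continuity, $F'$ does not depend on $p_m$. Fix $p_m$ at a rational value $r$ such that $p_m=r$ is not one of these walls. This shows that $F'$ is cellular in $m-1$ variables, and the induction hypothesis applies. ∎

We say that $c$ satisfies *gross substitutability* if raising other prices never raises the output of a good. Formally, $\partial_j\pi(p')\le\partial_j\pi(p)$ whenever $p\le p'$, $p_j=p'_j$, and $\pi$ is differentiable at both points.

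**Theorem 1.** *If $c$ is a bid–offer cost, then $\Lambda_c(L)=O(L)$ and $c$ satisfies gross substitutability.*

*Proof.* By Lemma 4, $\pi$ is cellular.

**1). Solutions have linear size.** Add to the walls of $\pi$ all walls $u_{ij}p_k=u_{ik}p_j$ with $j\ne k$ and $u_{ij},u_{ik}>0$. Let $p^*$ be an equilibrium price vector. Let $F$ be the set of prices having the same position as $p^*$ (above, on, or below) relative to every wall. The sets $M_i(p)$ are constant on $F$.

For $p\in F$, let $\rho(p,\delta)$ be the directional derivative of $\pi$ at $p$ in direction $p\circ\delta$. With $e=p\circ y$, we have $y\in\partial\pi(p)$ iff $e\cdot\delta\le\rho(p,\delta)$ for all $\delta\in\mathbb R^m$.

Put $\delta_0=0$, and consider $p+\epsilon\,p\circ\delta$ for small $\epsilon>0$. Its position relative to a wall $p_j=rp_k$ containing $F$ is the sign of $\delta_j-\delta_k$. Its position relative to any other wall is that of $F$.

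Fix an ordering of $\{0,\dots,m\}$, and let $\delta$ range over the cone of vectors weakly sorted in that order. The perturbed points then lie in the closure of one cell, which does not depend on $p\in F$. With the coefficients of that cell,
$$\rho(p,\delta)=\sum_j\delta_j(b_jp_j-a_j).$$
Each such cone is generated by vectors of the form $\pm\mathbf 1_S$. Hence it suffices to impose $e\cdot\delta\le\rho(p,\delta)$ for these vectors, and these inequalities are linear in $(p,e)$.

Add the constraints $p\in F$, and (2) with $d=\sigma\circ p+e$. This system has $2m$ variables and coefficients of size $O(L)$. It is feasible, so it has a solution of size $O(L)$. Put $y_j=e_j/p_j$. Lemma 2 supplies an equilibrium of size $O(L)$, which is optimal by Lemma 1.

**2). Gross substitutability.** Raise one price $p_k$, $k\ne j$, along a segment that crosses walls one at a time. Within a cell, $\partial_j\pi=b_j-a_j/p_j$ is constant. By Lemma 3, it can change only at a wall $p_k=rp_j$. There the gradient jumps by a multiple of the normal $\mathbf 1_{\{k\}}-r\mathbf 1_{\{j\}}$. The multiple is nonnegative by convexity, so $\partial_j\pi$ does not increase.

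After a generic small translation, $p$ and $p'$ are joined by such segments. The claim follows because the gradient of a convex function is continuous on the set where it exists. ∎

## 5 Proof of the Lower Bounds

### 5.1 Functions with Small Rational Values

We use two classical results.

*Siegel's lemma* [BG06, Section 2.9]. A system of $N$ homogeneous linear equations in $N'\ge2N$ unknowns, with integer coefficients bounded by $A\ge1$, has a nonzero integer solution bounded by $N'A$.

*Hilbert's irreducibility theorem* [Lan83, Chapter 9]. Let $P\in\mathbb Q[t,z]$ be irreducible and of positive degree in $z$. The rationals $t$ for which $P(t,\cdot)$ is irreducible over $\mathbb Q$, and of the same degree, are dense in $\mathbb R$.

**Lemma 5.** *Let $g$ be a function on an open interval that takes rational values at rational points. Suppose that either*

*(a) $g$ is $C^\infty$ and $\langle g(t)\rangle=O(\langle t\rangle)$, or*

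*(b) $g$ is analytic and $\langle g(t)\rangle\le2^{o(\langle t\rangle)}$.*

*Then $g$ agrees on some subinterval with a rational function in $\mathbb Q(t)$.*

*Proof.* After a rational affine substitution, the interval contains $[0,1]$, and in case (b) $g$ is holomorphic near the disk $|z|\le3$. Let $X_k$ be the set of multiples of $2^{-k}$ in $[0,1]$. Let $h_k$ bound the sizes of $t$ and $g(t)$ for $t\in X_k$.

For $P\in\mathbb Z[t,z]$ of degree less than $D$ in each variable, put $F(t)=P(t,g(t))$. Clearing denominators gives
$$F(t)=0\quad\text{or}\quad|F(t)|\ge2^{-2Dh_k}\qquad\forall t\in X_k.\tag{4}$$
If $D^2\ge2N$, Siegel's lemma gives a nonzero $P$, with coefficients at most $D^22^{2Dh_k}$, for which $F$ vanishes at any $N$ prescribed points of $X_k$. We show that suitable choices force $F\equiv0$ on $[0,1]$.

**Case (a).** Take $h_k=Ck$ with $C$ a positive integer. Put $D=10C$ and $N=50C^2$, so that $N>4DC$. For large $k$, let $F$ vanish at the first $N$ points of $X_k$. On $[0,1]$ we have $|F^{(N)}|\le C'2^{2DCk}$, with $C'$ independent of $k$.

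Suppose $l\ge k$, $F$ vanishes at $N$ consecutive points of $X_l$, and $t\in X_{l+1}$ is within $2^{-l}$ of one of them. The error formula for polynomial interpolation gives
$$|F(t)|\le C'2^{2DCk}(N2^{-l})^N<2^{-2DC(l+1)},$$
provided $k$ is large. By (4), $F(t)=0$. The zeros therefore spread to all of $X_k$, and then to every $X_l$.

**Case (b).** For large $k$ we may take $h_k=2^{k/4}$. Choose $k$ large and even, put $D=2^{k/2+1}$, and let $F$ vanish on $X_k$. On the circle $|z|=3$ we have $\log_2|F|\le O(2^{3k/4})$.

Suppose $F$ vanishes on $X_l$ with $l\ge k$. The maximum principle for $F(z)/\prod_{t\in X_l}(z-t)$ gives
$$\log_2|F|\le-2^l+O(2^{3k/4})\quad\text{on }[0,1].$$
Since $Dh_{l+1}=O(2^{3l/4})$ and $k$ is large, (4) shows that $F$ vanishes on $X_{l+1}$.

In both cases $F\equiv0$ by continuity. Some irreducible factor $P_1$ of $P$ therefore satisfies $P_1(t,g(t))=0$ on an interval, and it must involve $z$. For each rational $t$ in this interval, $P_1(t,\cdot)$ has a rational root. By Hilbert's theorem, $P_1$ has degree one in $z$. ∎

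### 5.2 Test Paths

In Lemmas 6–8 we make one of the following two assumptions. In both, only instances with at most $m$ buyers are counted in $\Lambda_c$.

**(A)** $\pi$ is piecewise smooth and $\Lambda_c(L)=O(L)$.

**(B)** $\pi$ is piecewise analytic and $\Lambda_c(L)\le2^{o(L)}$.

The word *regular* means $C^\infty$ under (A) and analytic under (B).

**Definition 7.** A *test path* is a regular map $t\mapsto(p(t),y(t))$ on an open interval, with $y(t)\in\partial\pi(p(t))$. It comes with a rational stock $\sigma$ satisfying $\sigma+y(t)>0$, and a partition of $G$ into blocks of two kinds.

1. A *pinned* block is a single good $j$ whose price $p_j(t)$ is affine in $t$ with rational coefficients.
2. A *free* block is a set $S$ on which $p_j(t)=r_j\theta(t)$, for positive rationals $r_j$ and a function $\theta$. Its worth $\mu(t)=\sum_{j\in S}p_j(t)(\sigma_j+y_j(t))$ must be affine in $t$ with rational coefficients.

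**Lemma 6.** *On some subinterval of a test path, each $p_j(t)$ belongs to $\mathbb Q(t)$. If $\pi$ is differentiable at the points $p(t)$, the same holds for each $y_j(t)$. For a constant path, these conclusions say that the corresponding numbers are rational.*

*Proof.* Pass to a relatively compact subinterval and fix a large integer $U$. For rational $t$, form an instance with stock $\sigma$ and one buyer per block. The buyer of a pinned good $j$ has money $U$ and utility $p_j(t)$ for $j$. The buyer of a free block $S$ has money $\mu(t)$ and utility $Ur_j$ for $j\in S$. All other utilities for goods are zero. This instance has length $O(\langle t\rangle)$.

Give all $\sigma_j+y_j(t)$ units of each good to the buyer of its block. At prices $p(t)$, the buyer of a pinned good can afford this and is indifferent between her good and money. The buyer of a free block spends exactly $\mu(t)$, with bang per buck $U/\theta(t)>1$. So $p(t)$ is an equilibrium price vector.

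Take a rational optimal solution of size at most $\Lambda_c(O(\langle t\rangle))$. By Lemma 1, it gives the buyer of a free block utility $\mu(t)U/\theta(t)$. Its output lies in $\partial\pi(p(t))$, and hence equals $y(t)$ in the differentiable case. Thus $\theta(t)$, and in that case also $y(t)$, is rational and obeys the size bound in Lemma 5. Apply that lemma to each coordinate in turn. ∎

Degrees of rational functions multiply under composition. So if a rational function has a local inverse that is also rational, it has degree one. Equivalently, it has exactly one pole on the Riemann sphere, and that pole is simple.

### 5.3 The Profit Function on a Piece

**Lemma 7.** *On each piece $\Omega$, the function $\pi$ is elementary.*

*Proof.* Fix a rational point $\bar p\in\Omega$ and a nonempty $S\subseteq G$. Let $p(\theta)$ be obtained from $\bar p$ by multiplying the prices in $S$ by $\theta$. For $\theta$ near $1$, put
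$$g(\theta)=(D_S\pi)(p(\theta)),\qquad D_S=\sum_{j\in S}D_j.$$

**Step 1: $g$ is affine.** Otherwise, restrict to a compact interval on which $g''$ has no zero. With a large stock and all goods pinned, $(p(\theta),\nabla\pi(p(\theta)))$ is a test path. By Lemma 6, we may shrink the interval so that $g\in\mathbb Q(\theta)$.

The worth of $S$ is $t=g(\theta)+\tau\theta$, where $\tau=\sum_{j\in S}\sigma_j\bar p_j$. For large stocks this has positive derivative, so $t$ can serve as the parameter. We obtain a test path with $S$ free and the other goods pinned. By Lemma 6, the inverse function $\theta(t)$ is rational on a subinterval.

Thus $g(\theta)+\tau\theta$ has degree one for infinitely many $\tau$. For all but at most one $\tau$ it has a pole at infinity, and then it is affine. This contradicts $g''\ne0$.

**Step 2: revenues separate.** Step 1 gives $D_S^3\pi=D_S^2\pi$ at rational points of $\Omega$, and hence throughout $\Omega$. For $j\ne k$, write $X=D_j$, $Y=D_k$ and $h=XY\pi$. The identities for $\{j\}$, $\{k\}$ and $\{j,k\}$ give
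$$X^2h=Xh,\qquad Y^2h=Yh,\qquad3Xh+3Yh=2h.$$
Applying $XY$ to the last equation gives $6XYh=2XYh$, so $XYh=0$. Applying $X$ to it now gives $3Xh=2Xh$, so $Xh=0$. Likewise $Yh=0$, and therefore $h=0$.

Locally, then, $D_j\pi$ depends only on $p_j$, and by Step 1 it equals $b_jp_j-a_j$. The coefficients are constant because $\Omega$ is connected. A constant test path with all goods pinned shows that $\nabla\pi$ is rational at rational points of $\Omega$. Hence $a_j,b_j\in\mathbb Q$. ∎

### 5.4 The Boundaries between Pieces

**Lemma 8.** *The function $\pi$ is cellular.*

*Proof.* Let $f_1,\dots,f_K$ be the distinct elementary functions given by Lemma 7. Let $A_k$ be the closure, in the orthant, of the union of the pieces on which $\pi=f_k$. These sets cover the orthant, and $\pi=f_k$ on $A_k$.

Let $W$ consist of the walls on which some $f_l-f_k$ with $l\ne k$ vanishes, or on which some nonzero function $D_j(f_l-f_k)$ vanishes. By Lemma 3, $W$ is finite. On a cell $C$ of $W$, each $D_j(f_l-f_k)$ is either identically zero or nowhere zero. We show that $C$ lies in a single $A_k$. Suppose it does not.

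**Step 1: a point where only two functions meet.** Since $C$ is connected, some point of $C$ lies in at least two of the $A_k$. Among such points, choose $\bar p$ lying in the fewest. Let $A_k$ and $A_l$ be two sets containing it, and put $h=f_l-f_k$.

A small neighborhood $V\subseteq C$ of $\bar p$ meets only the sets that contain $\bar p$. By minimality, a point of $V$ lying in two of these sets lies in all of them, and so is a zero of $h$.

Since $h(\bar p)=0$ and $h\not\equiv0$, the set $J=\{j:D_jh\not\equiv0\}$ is nonempty. So $\nabla h\ne0$ on $C$, and we can choose $V$ so that $V\cap\{h>0\}$ and $V\cap\{h<0\}$ are connected. Each of these halves then meets only one of the sets. Both $A_k$ and $A_l$ meet a half, because they are closures of open sets.

Hence $\pi-f_k$ equals $\max(0,h)$ or $\min(0,h)$ on $V$, and convexity excludes the minimum. At zeros of $h$ in $V$, every vector $y=\nabla f_k+\lambda\nabla h$ with $0\le\lambda\le1$ is therefore a subgradient of $\pi$. Write $D_jf_k=b_jp_j-a_j$. The worth of good $j$ is then
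$$p_j(\sigma_j+y_j)=(\sigma_j+b_j)p_j-a_j+\lambda D_jh.\tag{5}$$
All stocks below are rational and large enough that $\sigma+y>0$.

**Step 2: $h$ vanishes on a wall through $\bar p$.** This will contradict $\bar p\in C$.

**Case 1:** $|J|=1$, say $J=\{1\}$. Then $h$ vanishes wherever $p_1=\bar p_1$. Move the other prices to nearby rationals, and choose $\lambda$ so that (5) is rational for $j=1$. This is a constant test path with $\{1\}$ free. Hence $\bar p_1$ is rational, and $p_1=\bar p_1$ is the required wall.

**Case 2:** $|J|\ge2$, say $1,2\in J$. Fix $p_3,\dots,p_m$ at rationals near their values in $\bar p$. The equation $h=0$ defines an analytic curve $p_1=\varphi(z)$, $p_2=z$, for $z$ near $\bar p_2$, with $\varphi'\ne0$. Along it, put
$$\psi(z)=-\frac{D_1h}{D_2h}=\frac{\varphi(z)}{z\varphi'(z)}.$$

First choose a rational $\mu_1$ such that setting (5) equal to $\mu_1$ for $j=1$ gives $\lambda(z)\in(0,1)$ near $\bar p_2$. This is a test path with parameter $z$, with $\{1\}$ free and all other goods pinned. By Lemma 6 and analyticity, $\varphi\in\mathbb Q(z)$. So $\psi\in\mathbb Q(z)$ as well.

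Next choose instead a rational $\mu_2$ such that setting (5) equal to $\mu_2$ for $j=2$ gives $\lambda(z)\in(0,1)$ near $\bar p_2$. The worth of good 1 becomes
$$R(z)=(\sigma_1+b_1)\varphi(z)+(\sigma_2+b_2)\,z\psi(z)-(\mu_2+a_2)\psi(z)-a_1.$$
If $R$ is not constant, use $t=R(z)$ as the parameter on an interval where $R'\ne0$. This is a test path with $\{1\}$ and $\{2\}$ free, so $R$ has a rational local inverse. In either event, $\deg R\le1$.

The permitted triples $(\sigma_1,\sigma_2,\mu_2)$ include all rational points of a nonempty open set. We can therefore choose one for which the leading terms at the poles of $\varphi$, $z\psi$ and $\psi$ do not cancel in $R$. It follows that all poles of these three functions are simple and lie at a single point of the Riemann sphere.

Since $\varphi$ is not constant, that point is a pole of $\varphi$. But $\varphi/(z\varphi')$ is finite at every pole of $\varphi$, including a pole at $0$ or $\infty$. So $\psi$ has no pole, and is a nonzero constant. Then $z\psi$ has a pole at infinity, and hence $\varphi(z)=rz+r'$. Finally, $\psi=1+r'/(rz)$ forces $r'=0$ and $\psi=1$.

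Thus $D_1h+D_2h=0$ on the curve. Letting the fixed prices tend to those of $\bar p$, we get the same equation at $\bar p$. This holds for every pair in $J$. Three nonzero numbers cannot sum to zero in every pair, so $J=\{1,2\}$. Therefore $h$ vanishes on the wall $p_1=rp_2$, which contains $\bar p$. ∎

**Theorem 2.** *Let $c$ be a cost function that is not a bid–offer cost.*

1. *If $\pi$ is piecewise smooth, then $\Lambda_c(L)/L$ is unbounded.*
2. *If $\pi$ is piecewise analytic, there is an $\epsilon>0$ such that $\Lambda_c(L)\ge2^{\epsilon L}$ for infinitely many $L$.*

*Here $\Lambda_c$ may be infinite, and both bounds hold for instances with at most $m$ buyers. Consequently, when $\pi$ is piecewise analytic, (1) is an RCP iff the cost is a bid–offer cost.*

*Proof.* If the first conclusion fails then (A) holds, and if the second fails then (B) holds. Lemmas 8 and 4 then show that $c$ is a bid–offer cost. The last statement also uses Theorem 1. ∎

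**Remark 1.** The Bank of England bid $(60,50;3)$ discussed in [Vaz25] has profit function $3\max(0,60-p_1,50-p_2)$. It has a kink along $p_1-p_2=10$, which is not a wall. So admitting this one bid into the Arctic Auction destroys the RCP property.

Similarly, consider two goods with a shared capacity $y_1+y_2\le1$ and constant rational marginal costs $d_1,d_2\ge0$. Here $\pi=\max(0,p_1-d_1,p_2-d_2)$, and (1) is an RCP iff $d_1=d_2$.

## 6 Arctic Auction with Separable Costs

Theorem 2 lets the stock vary. For separable costs with finite capacities this is unnecessary, because a second good produced at capacity can play the role of the stock.

**Theorem 3.** *Let $m\ge2$ and $c(y)=\sum_jc_j(y_j)$. Suppose each $c_j$ is convex, nondecreasing and Lipschitz on an interval $[0,\kappa_j]$ with $0<\kappa_j<\infty$, is infinite elsewhere, and has a piecewise analytic profit function $\pi_j$.*

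*Then (1), restricted to $\sigma=0$, is an RCP iff each revenue function $p\,\pi_j'(p)$ consists of finitely many affine pieces with rational coefficients and breakpoints. If the $c_j$ are piecewise polynomial with finitely many pieces, this holds iff they are piecewise linear with rational slopes, breakpoints and capacities.*

*Proof.* The condition on revenues makes $\pi$ cellular, so it is sufficient by Lemma 4 and Theorem 1.

For necessity, we consider good 1. Put every other good $j$ at a rational price so high that its output is $\kappa_j$. When the output of good 1 is positive, test paths may have $\sigma=0$. The proof of Lemma 6 then uses only instances with $\sigma=0$.

On a piece of $\pi_1$, the derivative is analytic, nonnegative and nondecreasing. So it is identically zero or everywhere positive. In the latter case, repeat Step 1 of Lemma 7 with $S=\{1,2\}$. The worth of $S$ is
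$$g(\theta)+\tau\theta,\qquad g(\theta)=\theta\bar p_1\,\pi_1'(\theta\bar p_1),\quad\tau=\kappa_2\bar p_2.$$
Since $\bar p_2$ can be arbitrarily large, that argument shows that $g$ is affine. Constant test paths show that its coefficients are rational.

A breakpoint at which revenue jumps is rational, as in Case 1 of Lemma 8. Any other breakpoint is the intersection of two distinct rational lines.

Finally, if $c_j$ is piecewise polynomial then $\pi_j$ is semialgebraic, so it has no logarithmic term. The condition then says that $\pi_j$ is piecewise linear with rational slopes and breakpoints. Conjugation exchanges slopes and breakpoints, giving the last claim. ∎

**Remark 2.** The hypothesis $m\ge2$ is needed. Take one good with marginal cost $\max(0,2-1/y)$ on $(0,1]$. Its revenue is $p/(2-p)$ for $p\le1$, and $p$ thereafter. This function and its inverse both preserve rationality, with linear growth in size. At equilibrium, either the price is some buyer's utility or the revenue is a sum of budgets. So this cost gives an RCP when $\sigma=0$.

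## 7 Arctic Auction with Smooth Costs

Let $Y=[0,1]^m$. Fix a polynomial $c_0$ whose first partial derivatives are positive, and whose Hessian is positive definite, on $Y$.

Such polynomials are uniformly dense among continuous nondecreasing convex functions on $Y$. To see this, approximate by a maximum of finitely many nondecreasing affine functions and smooth it by log-sum-exp. Then add a small multiple of $\sum_j(y_j+y_j^2)$ and approximate in $C^2$ by a polynomial.

Let $\mathcal C$ be the set of functions $c$ that are smooth near $Y$ and satisfy $\|c-c_0\|_{C^2(Y)}\le\epsilon$. Take $\epsilon>0$ small enough that, on $Y$, their Hessians are positive definite and their first partials have a common positive lower bound. We regard $c\in\mathcal C$ as a cost function by making it infinite outside $Y$. Constants in Lemmas 10–12 depend only on $m$, $c_0$ and $\epsilon$.

**Lemma 9.** *For $c\in\mathcal C$, the profit function is piecewise smooth. If $c$ is analytic near $Y$, it is piecewise analytic.*

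*Proof.* For each face of $Y$, consider the positive prices $\nabla c(y)+\nu$, where $y$ and $\nu$ lie in the relative interiors of the face and of its normal cone. The permitted pairs $(y,\nu)$ form a connected set, because $\nabla c>0$. The map $(y,\nu)\mapsto\nabla c(y)+\nu$ is injective with nonsingular Jacobian, because the Hessian is positive definite.

Its image is thus a connected open set on which the optimal output $y$, and hence $\pi$, is as regular as $c$. The remaining prices lie in finitely many smooth images of sets of dimension less than $m$. ∎

### 7.1 Equilibria as Points of Polyhedra

For $y\in Y$, put
$$z_c(y)=(q,e)\in\mathbb R^{2m},\qquad q=\nabla c(y),\quad e=q\circ y.$$
Let $\Gamma_c=z_c(Y)$. Call a polyhedron *$T$-simple* if it is defined by weak inequalities whose coefficients and constant terms are integers of absolute value at most $2^T$.

**Lemma 10.** *There is an integer $C_1$ with the following property. For each $c\in\mathcal C$ and each instance of length at most $L$, there is a $C_1L$-simple polyhedron $P$ such that:*

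1. *$P$ meets $\Gamma_c$.*
2. *If $c'\in\mathcal C$ and $P\cap\Gamma_{c'}$ contains a rational point of size $K$, then the instance has an optimal solution of size $O(K+L)$ under the cost $c'$.*

*Proof.* Take an equilibrium $(p^*,x,s,y)$ under $c$, and let $M_i=M_i(p^*)$. If $\alpha_i(p^*)>1$, then
$$m_i\alpha_i(p^*)=w_i\le\sum_{j\in G}u_{ij}(\sigma_j+1).$$
Since $p^*_j\ge u_{ij}/\alpha_i(p^*)$, all prices are at least some rational $\delta>0$ of size $O(L)$.

Consider the following system in $(p,q,e)$. Require $p_j\ge\delta$ and $0\le e_j\le q_j$ for $j\in G$. Require $u_{ij}p_k\ge u_{ik}p_j$ for $j\in M_i$ and $0\le k\le m$. Add the constraints in the table, and impose (2) on the vector $d$ that it defines.

| Case | Constraints | $d_j$ |
|---|---|---|
| $y_j=0$ | $e_j=0,\ p_j\le q_j$ | $\sigma_jp_j$ |
| $0<y_j<1$ | $p_j=q_j$ | $\sigma_jp_j+e_j$ |
| $y_j=1$ | $e_j=q_j,\ p_j\ge q_j$ | $(\sigma_j+1)p_j$ |

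Let $P$ be the projection onto $(q,e)$. It contains $z_c(y)$, and it is $O(L)$-simple by Note 1.

Suppose $z_{c'}(y')=(q,e)\in P$ has size $K$. Complete it to a solution of the system with $p$ of size $O(K+L)$. We have $y'_j=e_j/q_j$. The table shows that $y'$ maximizes $p\cdot y'-c'(y')$ on $Y$, and that $d_j=p_j(\sigma_j+y'_j)$. Also $M_i\subseteq M_i(p)$. Lemma 2 now gives an equilibrium of the required size, which is optimal by Lemma 1. ∎

### 7.2 Rounding Many Equilibria at Once

The equilibria of different instances may be extremely close, so we cannot perturb them independently. The next lemma finds a scale at which one rational point serves a whole cluster.

**Lemma 11.** *Let $z\in\Gamma_c$ with $c\in\mathcal C$, and let $T\ge1$ and $K\ge2$ be integers. There are a radius $0<r\le2^{-T}$ and a rational point $\hat z$ of size $O(TK^{2m+2})$ such that $|\hat z-z|\le r^K$, and $\hat z$ lies in every $T$-simple polyhedron that meets the closed ball $B(z,r)$.*

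*Proof.* Let $C$ be a large integer constant, and put $r_l=2^{-T(CK)^l}$. Let $H_l$ be the set of nonconstant affine functions, with integer coefficients bounded by $2^T$, that vanish somewhere in $B(z,r_l)$. Their linear spans form a decreasing chain in a space of dimension $2m+1$. So $H_l$ and $H_{l+1}$ have the same span for some $l\le2m+1$. Put $r=r_l$.

Choose a basis of this span from $H_{l+1}$, and write it as $\xi\mapsto A\xi-b$. Then $|Az-b|\le2^{O(T)}r_{l+1}$.

The rows of $A$ are independent. Otherwise, by Cramer's rule, an integer combination of the basis with coefficients at most $2^{O(T)}$ would be a nonzero integer constant. Its absolute value at $z$ would be at most $2^{O(T)}r_{l+1}<1$, which is impossible.

Choose a nonsingular maximal square submatrix of $A$. Round the other coordinates of $z$ to multiples of $r_{l+1}$, and solve $A\hat z=b$ for the rest. By Cramer's rule, $\hat z$ has the stated size, and for $C$ large
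$$|\hat z-z|\le2^{O(T)}r_{l+1}\le r^K.$$

Now take an inequality defining a $T$-simple polyhedron that meets $B(z,r)$. If its function belongs to $H_l$, it vanishes at $\hat z$. Otherwise its function has constant sign on the ball, which contains $\hat z$. In both cases $\hat z$ satisfies the inequality. ∎

**Lemma 12.** *There are integers $T_0$ and $C_2\ge2$ with the following property. Let $c\in\mathcal C$, let $Z\subseteq\Gamma_c$ be finite, and let $T\ge T_0$ and $K\ge2$ be integers. There are at most $|Z|$ points $y^l\in Y$, with vectors $\Delta_l$ and radii $0<r_l\le2^{-T}$, such that:*

1. *$|\Delta_l|\le C_2r_l^K$, and $|y^l-y^k|\ge r_l/C_2$ for $k\ne l$.*
2. *If $\nabla c'(y^l)=\nabla c(y^l)+\Delta_l$ for all $l$, then the points $z_{c'}(y^l)$ are rational of size at most $C_2TK^{2m+2}$. Every $T$-simple polyhedron meeting $Z$ contains one of them.*

*Proof.* Apply Lemma 11 to each point of $Z$. Scan the points in order of decreasing radius, and keep a point unless it lies in the ball of a point already kept. The balls of the kept points $z_l$ cover $Z$, and $|z_l-z_k|>\max(r_l,r_k)$ for $k\ne l$.

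Write $z_l=z_c(\bar y^l)$ and $\hat z_l=(q^l,e^l)$. The polyhedron $\{0\le e\le q\}$ contains $z_l$, so it contains $\hat z_l$. For $T_0$ large, the entries of $q^l$ are bounded below by a positive constant. Put
$$y^l_j=e^l_j/q^l_j,\qquad\Delta_l=q^l-\nabla c(y^l).$$
Then $y^l\in Y$ and $z_{c'}(y^l)=\hat z_l$, which proves the second statement.

The maps $\nabla c$ and $z_c$ are Lipschitz on $Y$, uniformly over $\mathcal C$. So is $(q,e)\mapsto(e_j/q_j)_j$ near $\Gamma_c$. Hence $|y^l-\bar y^l|$ and $|\Delta_l|$ are $O(r_l^K)$, while $|\bar y^l-\bar y^k|=\Omega(\max(r_l,r_k))$. Since $K\ge2$, the first statement follows for $T_0$ large. ∎

### 7.3 The Construction

**Theorem 4.** *Let $c_0$ and $\mathcal C$ be as above.*

1. *For every unbounded nondecreasing $\omega:\mathbb N\to[1,\infty)$, there is a $C^\infty$ function $c\in\mathcal C$ with $\Lambda_c(L)=O(L\,\omega(L))$.*
2. *There is a function $c\in\mathcal C$, analytic near $Y$, with $\Lambda_c(L)\le2^{O(L)}$.*

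*Proof.* We use integers $K_i\ge2$ and $L_i\to\infty$, chosen below. Let $T_1\ge\max(T_0,2C_1)$ be large, and put
$$T_{i+1}=C_2T_iK_i^{2m+2}.$$
Both choices will satisfy $C_1L_i\le T_i$.

Start with $c_0$ and $Z_0=\emptyset$. At stage $i\ge1$ we have $c_{i-1}\in\mathcal C$ and a finite set $Z_{i-1}\subseteq\Gamma_{c_{i-1}}$ of rational points of size at most $T_i$. For each instance of length at most $L_i$, take the polyhedron that Lemma 10 gives for $c_{i-1}$, and choose a point of it on $\Gamma_{c_{i-1}}$. Let $Z$ consist of these points and $Z_{i-1}$.

Apply Lemma 12 with $T_i$ and $K_i$. Put
$$c_i=c_{i-1}+\eta_i,\qquad\eta_i(y)=\sum_l\chi_l(y)\,\Delta_l\cdot(y-y^l).$$
Here $\chi_l(y^l)=1$, and $\chi_l$ vanishes together with its gradient at every other $y^k$. Then $\nabla\eta_i(y^l)=\Delta_l$. Let $Z_i$ be the set of points $z_{c_i}(y^l)$, which have size at most $T_{i+1}$.

By Lemma 12, $Z_i$ meets each polyhedron chosen at this stage. Each point of $Z_{i-1}$ is itself a $T_i$-simple polyhedron, so $Z_{i-1}\subseteq Z_i$.

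We will arrange that $\|\eta_i\|_{C^2(Y)}=O(2^{-T_i})$, with a constant independent of $i$ and $T_1$. For $T_1$ large, every $c_i$ then stays in $\mathcal C$. We will also check that the limit $c$ is smooth or analytic, as required. Each $Z_i$ lies on all later graphs, and hence on $\Gamma_c$. Lemma 10 therefore gives
$$\Lambda_c(L_i)=O(T_{i+1}).\tag{6}$$

**1). Smooth costs.** Put $L_i=\lfloor T_i/C_1\rfloor$ and $K_i=3+\lfloor\omega(i)^{1/(4m+4)}\rfloor$. Fix a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$. Take
$$\chi_l(y)=\chi\big(2C_2(y-y^l)/r_l\big).$$
These functions have disjoint supports. So there are constants $A_k$ such that, whenever $K_i>k$,
$$\|\eta_i\|_{C^k(\mathbb R^m)}\le A_k\max_lr_l^{K_i-k}\le A_k2^{-T_i}.$$
This gives the $C^2$ bound for every $i$. Since $K_i\to\infty$, the series $\sum_i\eta_i$ converges in every $C^k$.

If $L_{i-1}<L\le L_i$, then $T_{i-1}\le C_1L$ and $i\le L$. By (6),
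$$\Lambda_c(L)=O(T_{i-1}K_i^{4m+4})=O(L\,\omega(L)).$$

**2). Analytic costs.** Put $L_i=2^i$, $N_i=2^{L_i+2}$ and $K_i=5N_i$. There are at most $2^{L_i+1}$ instances of length at most $L_i$, so by induction $|Z|\le N_i$ at stage $i$. Take the polynomials
$$\chi_l(y)=\prod_{k\ne l}\frac{\sum_j(y_j-y^k_j)^2}{|y^l-y^k|^2}.$$
Fix an open ball in $\mathbb C^m$ containing $Y$. On it, for a constant $A$ and for $T_1$ large,
$$|\chi_l|\le(A/r_l)^{2N_i}\le r_l^{-4N_i}.$$
Hence $|\eta_i|=O(N_i2^{-T_iN_i})=O(2^{-T_i})$ on the ball. Cauchy's estimates give the $C^2$ bound, and the limit is holomorphic.

Finally,
$$\log T_{i+1}=O\Big(\sum_{k\le i}L_k\Big)=O(L_i).$$
Since $L_i=2L_{i-1}$, (6) gives $\Lambda_c(L)\le2^{O(L)}$. ∎

**Corollary 1.** *For two goods, the costs in both parts of Theorem 4 can be chosen to violate gross substitutability. Hence both bounds in Theorem 2 are tight, the second up to the constant in the exponent.*

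*Moreover, there is a smooth strictly convex cost on $[0,1]^2$ for which (1) is an RCP but has no strongly polynomial algorithm, even for at most two buyers. Here an algorithm may use $+,-,\times,\div$, comparisons and finitely many rational constants.*

*Proof.* Take $c_0=y_1^2-y_1y_2+y_2^2+2y_1+2y_2$ and $\epsilon$ small. At prices $\nabla c(y)$ with $y$ in the interior of $Y$, the Hessian of $\pi$ is the inverse of that of $c$. Its off-diagonal entry is close to $1/3$, so raising $p_2$ raises the output of good 1. By Theorem 1, $c$ is not a bid–offer cost. By Lemma 9, Theorem 2 applies to it.

For the last claim, use part 1 of Theorem 4 with $\omega(L)=L$. A strongly polynomial algorithm would use a bounded number of operations on instances with at most two buyers. Its output would then have size $O(L)$, contradicting Theorem 2. ∎

## 8 Discussion

For piecewise analytic profit functions and arbitrary stocks, Theorems 1 and 2 identify exactly when the Arctic Auction is an RCP. In this class, rationality implies the substitutability on which ascending price algorithms rely. Theorem 4 shows that the definition of an RCP alone does not imply it.

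Our smooth costs are obtained as limits, and we have not shown that they can be evaluated in polynomial time. It would be interesting to find examples that can. We also leave open the classification of non-separable costs when the stock is required to be zero.
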